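# Minimax Generalization Bounds for Learning from Conflicting Data at Every Error Level

Claude

*Autonomous unpublished manuscript*

## Abstract

LEAF (Zhang, Jiang and Chen) fits $K$ models to $m$ batches of $n$ examples, each batch drawn from a hidden domain. Its generalization bound contains an allocation error that grows with the model dimension and with $m$, and vanishes only as $n\to\infty$. We determine the true cost of hidden allocation. For every value $\nu$ of the best achievable error, we give upper and lower bounds on the minimax excess error. They match up to a factor polynomial in $K$ for finite classes, and up to a further logarithm for classes of finite pseudo-dimension. The upper bound is a uniform, data-dependent generalization bound that needs no knowledge of $\nu$. The lower bound covers all learners that return $K$ models, proper or not. For fixed $K$, $n\ge K$ and unlimited batches, the optimal excess error has order $\sqrt\nu/n+\nu^{1/K}n^{-2+2/K}$. Error $O(\nu)$ is therefore attainable exactly when $n=\Omega(\nu^{-1/2})$, whereas minimizing the LEAF objective requires $n=\Omega(1/\nu)$.

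## 1 Introduction

Data pooled from several sources may attach different labels to the same input, so that no single predictor fits them. Zhang et al. (2021) address this with LEAF, which keeps $K$ models and sends each batch to the model with the smallest loss on it.

Their main quantitative result, Theorem 3.5, bounds the generalization error by a domain term, an instance term and an allocation term. The last has order at least $\sqrt{(V+\ln m)/n}$, where $V$ is the dimension of the loss class. The bound is thus informative only when one batch is large enough to train a model by itself. LEAF is nevertheless used with very small batches, on problems where the best error is small but positive. How much does the hidden allocation cost in that situation?

We answer this question for all $m$, $n$ and error levels. Our contributions are:

- **A sharper bound for LEAF.** Its allocation term is never larger than order $\sqrt{\ln K/n}$. When the training error is zero, it tends to zero as $m\to\infty$ at any fixed $n\ge K$ (Theorem 3.1).
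- **An optimal bound.** A bias-corrected objective gives a smaller generalization error and adapts to the unknown error level (Theorem 3.2).
- **Matching lower bounds.** No learner improves on this rate at any error level (Theorem 3.3). The uncorrected objective can miss it by a factor $n^{1-1/K}$ (Proposition 3.4).

### 1.1 Related work

The same objective appears in multi-task and federated learning. Crammer and Mansour (2012), Mansour et al. (2020) and Deng and Qiao (2024) analyze it by counting allocations, a device we also use. On the sampled domains, Mansour et al. obtain a gap of order $\sqrt{\ln K/n}+\sqrt{KV\ln(mn)/(mn)}$. Guo et al. (2026) state a statistical error of order $\sqrt{KV/n}$. Neither bound vanishes at fixed $n$. Kong et al. (2020) handle small batches for mixed linear regression, under distributional assumptions.

The closest work is Aliakbarpour et al. (2024), on metalearning with few examples per task. A model set is a representation with $K$ possible heads. In the realizable case, their certificate argument therefore already gives consistency at $n=K$, with a $K$-th root rate up to logarithms. Our Lemma A.2(iii) refines that idea. Their agnostic guarantee needs $n\gtrsim\epsilon^{-2}$ for excess error $\epsilon$.

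At constant error level, our rate contains the expression $1/n+1/\sqrt{n\ln m}$ found by Tian et al. (2017) and Vinayak et al. (2019) for estimating a population of coin biases. So both ends of our rate have precedents. To our knowledge, the rate between them, its adaptive attainment, and the lower bound for improper learners are new. For error-dependent rates with a single model, see Hanneke et al. (2024) and Li et al. (2026).

We also borrow several techniques.

- Polynomial debiasing and moment matching come from functional estimation (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2019).
- Lemma A.3 is a weighted form of a coefficient bound of Vinayak et al., without their polynomial prefactor. Related bounds appear in arXiv:2612.48663.
- Interpolation at square nodes and corrected product measures are familiar from dual polynomials (Špalek, 2008; Sherstov, 2014).
- Our grid construction uses the rigidity of colorings of a product of cliques (Greenwell and Lovász, 1974).

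## 2 Problem formulation and LEAF framework

**Notation.** Throughout, $K\ge2$ and the loss $\ell$ takes values in $[0,1]$. The letter $C$ denotes universal constants. We write $X\lesssim Y$ for $X\le K^CY$. The usual measurability conditions are assumed.

### 2.1 Problem formulation

A domain $\mathbf d=\langle P,c\rangle$ consists of an input distribution and a target function. Domains $\mathbf d^1,\dots,\mathbf d^m$ are drawn i.i.d. from $Q$. The learner sees only the batches $Z^1,\dots,Z^m$, where $Z^i$ consists of $n$ i.i.d. labeled examples from $\mathbf d^i$. Our upper bounds also allow noisy labels and infinitely many domains.

For a model set $H=(h_1,\dots,h_K)\in\mathcal H^K$, put
$$\mu_k(\mathbf d)=\mathbb E_{(x,y)\sim\mathbf d}\,\ell[h_k(x),y],\qquad \mu_*=\min_k\mu_k,\qquad M(Z)=\min_k\sum_{(x,y)\in Z}\ell[h_k(x),y].$$
Write $\widehat{\mathbb E}$ for the average over the $m$ batches. The expected and empirical errors of LEAF are
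$$er(H)=\mathbb E_Q\,\mu_*,\qquad \widehat{er}(H)=\widehat{\mathbb E}M/n.$$
We also use
$$er^*=\inf_{H\in\mathcal H^K}er(H),\qquad er_m(H)=\frac1m\sum_i\mu_*(\mathbf d^i),\qquad \hat a(H)=\widehat{\mathbb E}\min\{1,M\}.$$
For the 0-1 loss, $\hat a$ is the fraction of batches on which every model makes a mistake.

### 2.2 Complexity and the existing bound

Let $V\ge1$ bound the pseudo-dimension of $\mathcal S=\{(x,y)\mapsto\ell[h(x),y]:h\in\mathcal H\}$. For the 0-1 loss, this is the VC-dimension $\mathscr D(\mathcal S)$ used by Zhang et al. For $\delta\in(0,1]$, define
$$\Gamma=\min\{\ln|\mathcal H|,\;V\ln(66Kmn)\},\qquad \eta=\frac{K\Gamma+\ln(32/\delta)}{m}.$$

Zhang et al. bound $er-er_m$ by their domain term. They bound $er_m-\widehat{er}$ by an instance term, which depends on the number of domains, plus the allocation term
$$2\sqrt{\frac{\mathscr D(\mathcal S)\big(\ln\frac{2n}{\mathscr D(\mathcal S)}+1\big)+\ln\frac{24m}{\delta}}{n}}+\frac2n. \tag{1}$$

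## 3 Theoretical analysis

We consider three questions. (i) How well does $\widehat{er}$ control $er$? (ii) Can another objective do better? (iii) What is the limit for arbitrary learners? The proofs are in Appendix A.

**Generalization error of LEAF.** Let $\theta(H)=\min\{1,\hat a(H)+\eta\}^{1/K}$ if $n\ge K$, and $\theta(H)=1$ otherwise.

**Theorem 3.1 (Generalization error).** *With probability at least $1-\delta$, every $H\in\mathcal H^K$ satisfies*
$$\big|\sqrt{er}-\sqrt{er_m}\big|\le12\sqrt\eta,\qquad \sqrt{er_m}\le\sqrt{\widehat{er}}+C\sqrt{\frac{\eta+\theta\ln K}{n}}. \tag{2}$$
*Consequently,*
$$er\le\widehat{er}+\underbrace{C\big(\sqrt{\widehat{er}\,\eta}+\eta\big)}_{\text{domain and instance error}}+\underbrace{C\Big(\sqrt{\widehat{er}\,\theta\ln K/n}+\theta\ln K/n\Big)}_{\text{allocation error}} .$$

*Remark.* If some model set has zero error and $n\ge K$, then every minimizer of $\widehat{er}$ has $\widehat{er}=\hat a=0$ almost surely. The bound becomes $C(\eta+\eta^{1/K}\ln K/n)$.

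**An optimal generalization bound.** The empirical error is biased downward, because the same examples choose a model and score it. Our main result corrects this bias as far as is possible. For $\nu\in[0,1]$, define
$$L=L(\nu)=\min\Big\{n,\ \ln\Big(e+\frac{n\nu}{\eta}\Big)\Big\},$$
$$\mathcal R(\nu)=\sqrt{\nu\eta}+\eta+\underbrace{\frac{\eta^{1/K}}{n}+\sqrt{\frac{\nu}{nL}}+\frac{(nL\nu)^{1/K}}{nL}}_{\text{allocation error}}. \tag{3}$$

**Theorem 3.2 (Optimal generalization bound).** *Let $n\ge K$ and $\eta\le1$. There is an explicit randomized statistic $U(H)$, computed from $\eta$ and the training losses of $h_1,\dots,h_K$, such that with probability at least $1-\delta$,*
$$er(H)\le U(H)\le er(H)+K^C\,\mathcal R\big(er(H)\big)\qquad\text{for all }H\in\mathcal H^K.$$
*On this event, any minimizer $\widehat H$ of $U$ satisfies $er(\widehat H)-er^*\le K^C\mathcal R(\nu)$ for every $\nu\in[er^*,1]$.*

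**Lower bounds.** In the next theorem, the learner may be randomized and may return any $K$ functions, inside or outside $\mathcal H$.

**Theorem 3.3 (Minimax lower bound).** *Let $1\le D\le m$ be an integer, and evaluate (3) with $\eta=D/m$. There is a class $\mathcal H$ of at most $K2^D$ binary classifiers with the following property under the 0-1 loss. For every $n$, every $\nu\in[0,1]$ and every learner, there is a distribution $Q$ on finitely many domains, all with target functions in $\mathcal H$, such that $er^*\le\nu$ and, with probability at least $1/7$,*
$$er(\widehat H)-er^*\ \ge\ \begin{cases}K^{-C}\,\mathcal R(\nu),&n\ge K,\\ K^{-C},&n<K.\end{cases}$$

For classes of this size and $\delta=0.1$, the $\eta$ of Section 2.2 is at most $K^CD/m$. Multiplying $\eta$ by $z\ge1$ increases $\mathcal R$ by at most a factor $z$. Hence (3) is the minimax rate up to $K^C$. For fixed $K$ and $n\ge K$, it includes the following cases.

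| Regime | Minimax excess error |
|---|---|
| $\nu=0$ | $\eta+\eta^{1/K}/n$ |
| $0<\nu\le n^{-2}$, $m\to\infty$ | $\nu^{1/K}n^{-2+2/K}$ |
| $\nu\ge n^{-2}$, $m\to\infty$ | $\sqrt\nu/n$ |
| $\nu$ constant | $\sqrt\eta+1/n+1/\sqrt{n\ln(e/\eta)}$ |

The first row shows that LEAF is optimal in the realizable case. At positive error levels, the correction is necessary.

**Proposition 3.4 (Suboptimality of the uncorrected objective).** *Let $n\ge K$ and $0<\nu\le1/n$. There is a finite instance with $er^*\le\nu$ on which, almost surely for all large $m$, every minimizer of $\widehat{er}$ has excess error at least $(n\nu)^{1/K}/(12K^4n)$.*

For fixed $K$ and unlimited batches, LEAF thus needs $n=\Omega(1/\nu)$ to guarantee error $O(\nu)$. By the table, the optimal batch size for this guarantee is $\Theta(\nu^{-1/2})$.

**Comparison with existing bounds.** The second inequality in (2) replaces both the instance term of Zhang et al. and their allocation term (1). It does not involve the number of domains, and the dimension enters only after division by $m$. For $\eta\le1$, it is within a constant of $\sqrt{\ln K/n}$ at worst, the order obtained by Mansour et al. (2020). Theorem 3.2 goes below $n^{-1/2}$ even at constant error. When there are very few domains, the original domain term may be smaller than ours, and it can then replace the first inequality in (2).

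## 4 Limitations and discussion

We have identified the cost of hidden allocation as a function of the batch size, the number of batches and the best achievable error. Three issues remain.

**Remaining gaps.** We do not determine the optimal power of $K$. For infinite classes, our $\eta$ contains a factor $\ln(Kmn)$ that the lower bound lacks.

**Cost of the correction.** We give no efficient algorithm for minimizing $U$. The full gain, $L=n$, needs exponentially many batches in $n$. With polynomially many, the gain over Theorem 3.1 is logarithmic. Theorem 3.3 shows that this limit applies to every learner.

**Structured domains.** The lower bound uses many different input distributions. It does not rule out smaller batches when the domains are few or share an input distribution.

## Appendix A. Proofs

### A.1 Technical lemmas

For $A,A',y\ge0$, factoring $A-A'$ shows that
$$|A-A'|\le y(\sqrt A+\sqrt{A'})+y^2\quad\Longrightarrow\quad|\sqrt A-\sqrt{A'}|\le2y. \tag{4}$$

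The first lemma is a standard symmetrization bound, stated for variables that need not be identically distributed.

**Lemma A.1.** *Let $W_1,\dots,W_q$ be independent. Let $\mathcal F$ be a family of tuples $f=(f_1,\dots,f_q)$ of functions into $[-B,B]$. Suppose that for all $w,w'$, the vectors $(f_t(w_t),f_t(w'_t))_{t\le q}$, $f\in\mathcal F$, are covered by $\mathcal N$ balls of $\ell_1$-radius $B$. Put*
$$\hat A=\sum_tf_t(W_t),\qquad A=\mathbb E\hat A,\qquad \Sigma=\sum_t\big(f_t(W_t)^2+\mathbb Ef_t(W_t)^2\big).$$
*For $x\ge1$, with probability at least $1-4\mathcal Ne^{-x}$, all $f$ satisfy*
$$|A-\hat A|\le6\sqrt{x\Sigma}+3Bx.$$
*If $B=1$ and the functions are nonnegative, this implies $|\sqrt A-\sqrt{\hat A}|\le12\sqrt x$.*

*Proof.* Suppose that some $f$ violates the bound. Draw an independent copy $W'$ with sum $\hat A'$, and let $v\in\mathbb R^{2q}$ list the values of $f$ on both samples. By the Chebyshev and Markov inequalities, with probability at least $1/2$ we have both $|\hat A'-A|\le2\sqrt\Sigma$ and $\|v\|_2\le2\sqrt\Sigma$. Then
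$$|\hat A-\hat A'|>2\sqrt x\,\|v\|_2+3Bx. \tag{5}$$

Now fix both samples and swap each pair $(W_t,W'_t)$ independently with probability $1/2$. For a center $v^0$ of the cover, Hoeffding's inequality bounds the difference of its two sums by $2\sqrt x\|v^0\|_2$, except with probability $2e^{-x}$. If this holds at every center, then every $f$ has $|\hat A-\hat A'|\le B+2\sqrt x(\|v\|_2+B)$, which excludes (5). This proves the first claim. The second follows from $\Sigma\le A+\hat A$ and (4). ∎

**Covers.** Haussler (1995) shows that a $[0,1]$-valued class of pseudo-dimension at most $V$ has an $\epsilon$-cover of size at most $e(V+1)(2e/\epsilon)^V$ in $L_1$ of any probability measure. So $\mathcal S$ has a cover of size at most $e^\Gamma$ at scale $1/(2Kmn)$.

Apply this to the uniform measure on $2mn$ examples. We get at most $e^{K\Gamma}$ model sets that approximate every $H$ with total loss difference at most $1$, summed over models and examples. Hence Lemma A.1 applies to $M/n$ and to $\min\{1,M\}$ with $\mathcal N=e^{K\Gamma}$. Using the uniform mixture of $2m$ domains, it also applies to $\mu_*$. With $x=m\eta$, each application fails with probability at most $\delta/8$.

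**Lemma A.2.** *Fix $H$ and a domain. Let $a=\mathbb E\min\{1,M\}$ and $\tau=8\ln(2K)/n$.*

*(i) $a\le\mathbb EM\le n\mu_*$.*

*(ii) If $\mu_*\ge\tau$, then $a\ge1/2$ and $\mathbb EM\ge n\mu_*/4$.*

*(iii) If $n\ge K$, then $\min\{1,n\mu_*\}\le2e\,a^{1/K}$.*

*Proof.* Part (i) is immediate. For (ii), the Chernoff bound gives $\mathbb P(M\le n\mu_*/2)\le Ke^{-n\mu_*/8}\le1/2$, and $n\mu_*/2\ge1$.

For (iii), let each example independently mark each model, with probability equal to that model's loss on it. Given the batch, all models are marked with probability at most $\min\{1,M\}$. Put $\lambda=\frac12\min\{\mu_*,1/n\}$ and $(t)_r=t(t-1)\cdots(t-r+1)$. We show by induction on $t\le n$ that any $r$ given models are all marked by $t$ examples with probability at least $(t)_r\lambda^r$.

The cases $r=0$ and $r>t$ are trivial. Otherwise let $v_i=(t-1)_{r-i}\lambda^{r-i}$ for $0\le i\le r$. For $i<r$ we have $v_i=(t-r+i)\lambda v_{i+1}\le v_{i+1}/2$. It follows that $v_i\ge v_0+iv_1/2$ for all $i$. The first example marks $X$ of the $r$ models, where $\mathbb EX\ge2r\lambda$. By induction, the probability is at least
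$$\mathbb Ev_X\ge v_0+r\lambda v_1=(t)_r\lambda^r.$$
Thus $a\ge(n)_K\lambda^K\ge(n\lambda/e)^K$, since $(n)_K/n^K\ge K!/K^K\ge e^{-K}$. ∎

For a polynomial $p$ of degree at most $s$, define $\hat p$ by $p(\mu)=\sum_j\hat p(j)\binom sj\mu^j(1-\mu)^{s-j}$. Then $\hat p(\mathrm{Bin}(s,\mu))$ is an unbiased estimate of $p(\mu)$.

**Lemma A.3.** *Let $p$ be a real polynomial of degree at most $J\le s/2$, and let $x=j/s$. If $|p(\mu)|\le1+s(\sqrt\mu-\sqrt x)^2$ on $[0,1]$, then $|\hat p(j)|\le Ce^{2J^2/s}$.*

*Proof.* If $j\in\{0,s\}$, then $\hat p(j)=p(x)$. Otherwise write $x=\sin^2\alpha_0$ with $0<\alpha_0<\pi/2$, and set
$$\zeta_0=e^{2i\alpha_0},\qquad R(\zeta)=\zeta^Jp\Big(\frac{2-\zeta-\zeta^{-1}}4\Big),\qquad\chi(\zeta)=1+\sqrt s\,(1-\zeta/\zeta_0).$$
Here $R$ is a polynomial, and $|\chi|^2\ge1+s|\zeta-\zeta_0|^2$ on the closed unit disc. For $\zeta=e^{2i\alpha}$ with $|\alpha-\alpha_0|\le\pi/2$, we have $|R(\zeta)|=|p(\sin^2\alpha)|$ and $\big||\sin\alpha|-\sin\alpha_0\big|\le|\zeta-\zeta_0|$. The maximum principle for $R/\chi^2$ therefore gives
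$$|R(\zeta)|\le|\chi(\zeta)|^2\le2+2s|\zeta-\zeta_0|^2\qquad(|\zeta|\le1). \tag{6}$$

Let $u=xe^{i\vartheta}$, $v=1-x$ and
$$\Psi(\vartheta)=\sum_t\hat p(t)\binom stu^tv^{s-t}=(u+v)^s\,p\Big(\frac u{u+v}\Big).$$
For $0\le\vartheta<\pi$, put
$$A_\pm=\sqrt{1-x}\pm i\sqrt x\,e^{i\vartheta/2},\qquad\rho=2\sqrt{x(1-x)}\sin(\vartheta/2),\qquad\zeta=A_+/A_-.$$
Direct computation gives $A_+A_-=u+v$, $|A_\pm|^2=1\mp\rho$ and $(2-\zeta-\zeta^{-1})/4=u/(u+v)$. In particular $|\zeta|\le1$. Also
$$|\zeta-\zeta_0|=4\sqrt{x(1-x)}\sin(\vartheta/4)/|A_-|\le2\rho.$$
Hence $\Psi=(u+v)^{s-J}A_-^{2J}R(\zeta)$. By (6) and $J\rho\le s\rho^2/8+2J^2/s$,
$$|\Psi|\le(1-\rho^2)^{s/4}(1+\rho)^J(2+8s\rho^2)\le Ce^{2J^2/s}e^{-s\rho^2/16}.$$
Since $\rho\ge2\sqrt{x(1-x)}\,\vartheta/\pi$ and $|\Psi|$ is even,
$$\int_{-\pi}^\pi|\Psi|\le\frac{Ce^{2J^2/s}}{\sqrt{sx(1-x)}}.$$
The $j$-th Fourier coefficient of $\Psi$ is $\hat p(j)\binom sjx^j(1-x)^{s-j}$. The standard Stirling bound $\binom sjx^j(1-x)^{s-j}\ge(8sx(1-x))^{-1/2}$ finishes the proof. ∎

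### A.2 Proof of Theorem 3.1

Lemma A.1 applied to $\mu_*$ gives the first inequality in (2).

For the second, condition on the domains and let $a_m=\frac1m\sum_ia(\mathbf d^i)$. Lemma A.1 gives $a_m\le C(\hat a+\eta)$ for all $H$, so $a_m^{1/K}\le C\theta$. Let $I=\{i:\mu_*(\mathbf d^i)\ge\tau\}$ and $\beta=|I|/m$. Lemma A.2(ii) gives $\beta\le2a_m$.

**Bounding the batches outside $I$.** Here $\mu_*\le\tau\min\{1,n\mu_*\}$, because $n\tau\ge1$. Lemma A.2(iii) and Jensen's inequality give
$$\frac1m\sum_{i\notin I}\mu_*(\mathbf d^i)\le C\tau\theta.$$
For $n<K$ this holds trivially.

**Bounding the batches in $I$.** Fix $b\in[m]$. Index a family by $H$, a set $I'\subseteq[m]$ of size $b$, and an allocation $g:I'\to[K]$. On an example of batch $i$, the function equals the loss of $h_{g(i)}$ if $i\in I'$, and zero otherwise.

Apply Lemma A.1 to the $mn$ examples, with $\mathcal N=e^{K\Gamma}(emK/b)^b$ and $x=m\eta+b\ln(e^2mK/b)$. The failure probabilities sum over $b$ to at most $\delta/8$. If $I$ is nonempty, take $I'=I$ and let $g$ be the allocation of LEAF. This gives
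$$\sqrt{\frac1m\sum_{i\in I}\mu_*(\mathbf d^i)}\le\sqrt{\widehat{er}}+12\sqrt{\frac{\eta+\beta\ln(e^2K/\beta)}n}.$$
Finally, $\beta\ln(e^2K/\beta)\le C\sqrt\beta\ln K\le C\theta\ln K$.

Adding the two parts proves (2), and squaring gives the last claim. The total failure probability is at most $3\delta/8$. ∎

### A.3 Proof of Theorem 3.2

Attach an independent uniform variable $u\in[0,1]$ to each example, and replace $\ell$ by $\mathbb 1[\ell>u]$. This preserves every $\mu_k$. The new loss class has VC-dimension at most $V$. By Sauer's lemma, it has at most $e^\Gamma$ patterns on $2mn$ examples. So we may assume that the loss is binary. Lemma A.1 then applies with $\mathcal N=e^{K\Gamma}$ to any fixed function of the losses on a batch.

Write $\nu=er(H)$, $\bar e=\mathbb EM/n\le\nu$ and $\bar a=\mathbb E\min\{1,M\}\le n\nu$, where expectations now include the domain. We work on the event that, for all $H$, (2) holds and
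$$|\sqrt{\widehat{er}}-\sqrt{\bar e}|\le12\sqrt\eta,\qquad|\sqrt{\hat a}-\sqrt{\bar a}|\le12\sqrt\eta. \tag{7}$$
This fails with probability at most $5\delta/8$. Two more events below cost $\delta/8$ each.

We construct several upper bounds on $\nu$ and let $U$ be their minimum. The symbol $G$ denotes a sufficiently large fixed power of $K$.

**The uncorrected bound.** By (2), $U_0=\big(\sqrt{\widehat{er}}+C\sqrt{\eta+\theta\ln K/n}\big)^2$ is at least $\nu$. By (7), $\theta\le\min\{1,C(n\nu)^{1/K}+C\eta^{1/K}\}$. Hence
$$U_0-\nu\lesssim\sqrt{\nu\eta}+\eta+\sqrt{\nu/n}+\frac{(n\nu)^{1/K}+\eta^{1/K}}n\le L\,\mathcal R(\nu). \tag{8}$$

**Polynomial statistics.** Let $s=\lfloor n/K\rfloor\ge n/(2K)$, and take $K$ disjoint groups of $s$ examples from each batch. Let $j_k$ count the mistakes of $h_k$ on group $k$, and put $x_k=j_k/s$. Given the domain, the $j_k$ are independent $\mathrm{Bin}(s,\mu_k)$ variables. For a polynomial $p(\mu_1,\dots,\mu_K)$, define $\hat p(j_1,\dots,j_K)$ by applying the transform above in each variable. Then $\mathbb E[\hat p\mid\mathbf d]=p(\mu)$.

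Call an integer $l$ with $1\le l\le s/64$ a *level*, and put $T=\lceil\sqrt{sl}\rceil\le s/4$. Suppose $p$ has degree at most $2T$ in each variable. Applying Lemma A.3 to one variable at a time gives, for a universal $C_1\ge1$,
$$|\hat p(j)|\le B_l\sup_{\mu\in[0,1]^K}\frac{|p(\mu)|}{W_j(\mu)},\qquad W_j(\mu)=\prod_k\big(1+s(\sqrt{\mu_k}-\sqrt{x_k})^2\big),\qquad B_l=e^{C_1Kl}. \tag{9}$$

Jackson's kernel is an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $T$, with second moment at most $C_2/T^2$ (DeVore and Lorentz, 1993, Chapter 7). Take $C_2\ge\pi^2$ and set
$$\gamma=\gamma_l=C_2K/T^2\lesssim1/(nl).$$
Let $\xi_1,\dots,\xi_K$ be i.i.d. with this density. Writing $\mu_k=\sin^2(\alpha_k/2)$, define for $t>0$
$$r_t(\mu)=\mathbb E_\xi\min\Big\{t,\ \min_k\sin^2\frac{\alpha_k+\xi_k}2\Big\}.$$
This is an even trigonometric polynomial of degree at most $T$ in each $\alpha_k$. It is therefore a polynomial of degree at most $T$ in each $\mu_k$. The square root of the integrand is within $\max_k|\xi_k|$ of $\sqrt{\min\{t,\mu_*\}}$. By Minkowski's inequality,
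$$\big|\sqrt{r_t(\mu)}-\sqrt{\min\{t,\mu_*\}}\big|\le\sqrt\gamma. \tag{10}$$

**A bound for large errors.** Put
$$L_\star=\min\{n,\ln(e/\eta)\},\qquad\kappa=\eta+\frac1{nL_\star},\qquad l=\Big\lfloor\min\Big\{\frac s{64},\frac{\ln(1/\eta)}{8C_1K}\Big\}\Big\rfloor.$$
We construct $U_\star$ with $0\le\sqrt{U_\star}-\sqrt\nu\lesssim\sqrt\kappa$. If $l=0$, then $L_\star\lesssim1$ and $U_\star=U_0$ works.

Otherwise $\gamma\lesssim\kappa$ and $B_l^2\le\eta^{-1/4}$. Let $\phi=\widehat{r_1}$, $x_*=\min_kx_k\le M/s$ and $\sigma=\sqrt\gamma+s^{-1/2}\lesssim n^{-1/2}$. By (10), $|\sqrt{r_1}-\sqrt{x_*}|\le\sigma\sqrt{W_j}$. Hence $|r_1-x_*|\le(2\sigma\sqrt{x_*}+\sigma^2)W_j$. Applying (9) to $r_1-x_*$, with $j$ fixed, gives
$$|\phi|\le(\sqrt{x_*}+B_l\sigma)^2\lesssim M/n+B_l^2/n.$$
Lemma A.1 with $x=m\eta$, together with (7), now yields
$$|\widehat{\mathbb E}\phi-\mathbb E\phi|\lesssim\sqrt{\eta\,(\widehat{er}+\bar e+B_l^4/n^2)}+\eta(1+B_l^2/n)\lesssim\sqrt{\nu\eta}+\eta+\eta^{1/4}/n.$$
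We have $\eta^{1/4}/n\lesssim\kappa$, and (10) gives $|\mathbb E\phi-\nu|\le2\sqrt{\nu\gamma}+\gamma$. So $|\widehat{\mathbb E}\phi-\nu|\lesssim\sqrt{\nu\kappa}+\kappa$. By (4), we may take
$$U_\star=\Big(\sqrt{(\widehat{\mathbb E}\phi)_+}+G\sqrt\kappa\Big)^2.$$

If $n\eta\ge1$, then $\kappa\le2\eta$. If $n\eta<1$, then $L\le\min\{n,\ln(e+\eta^{-2})\}\le2L_\star$. In both cases $\kappa\le2\eta+2/(nL)$. Therefore
$$U_\star-\nu\lesssim\mathcal R(\nu)\qquad\text{whenever }nL\nu\ge1. \tag{11}$$

**Bounds for small errors.** For each level $l$, we build a statistic that vanishes on every batch fitted perfectly by some model. Define a polynomial $q$ of degree $T-1$ by
$$q(\sin^2\alpha)=1-\Big(\frac{\sin T\alpha}{T\sin\alpha}\Big)^2.$$
It maps $[0,1]$ into $[0,1]$, and $q(0)=0$. Markov's inequality for derivatives of polynomials gives $q(y)\le T^2y$.

For a lower bound, use the identity $T^2\csc^2T\alpha=\sum_{i=0}^{T-1}\csc^2(\alpha+i\pi/T)$. Some angle with $i\ne0$ lies within $\pi/T$ of $\pi\mathbb Z$. Hence $1-q(y)\le(1+T^2y/\pi^2)^{-1}\le(1+Ky/\gamma)^{-1}$, and so
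$$q(y)\ge\tfrac K{K+1}\min\{1,y/\gamma\}.$$

Let $p=(r_\tau+\gamma)\prod_kq(\mu_k)$. By (10) and the bounds on $q$,
$$\tfrac12\min\{\tau,\mu_*\}\le r_\tau+\gamma\le2\mu_*+3\gamma,\qquad e^{-1}\min\{1,\mu_*/\gamma\}^K\le\prod_kq(\mu_k)\le\min\{1,T^2\mu_*\}.$$
It follows that
$$0\le p\le\tau+\gamma\lesssim1/n,\qquad p\lesssim\mu_*,\qquad\min\{\tau,\mu_*\}\le2ep+\gamma^{1-1/K}(ep)^{1/K}. \tag{12}$$
In the last inequality, the first term suffices when $\mu_*\ge\gamma$, and the second when $\mu_*<\gamma$.

Let $\psi_l=\hat p$. Since $p$ vanishes when any $\mu_k=0$, the statistic $\psi_l$ vanishes when any $j_k=0$. By (9), $|\psi_l|\lesssim(B_l/n)\min\{1,M\}$. Apply Lemma A.1 with $x=m\eta+l\le2lm\eta$. The failure probabilities sum over all levels to at most $\delta/8$. Using (7),
$$|\widehat{\mathbb E}\psi_l-\mathbb Ep|\lesssim\frac{B_l}n\Big(\sqrt{l\eta(\hat a+\bar a)}+l\eta\Big)\lesssim\frac{\hat a+lB_l^2\eta}n.$$
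Define $\Phi_l=\big(\widehat{\mathbb E}\psi_l+G(\hat a+lB_l^2\eta)/n\big)_+$. By (7) and (12),
$$\mathbb Ep\le\Phi_l\lesssim\nu+lB_l^2\eta/n. \tag{13}$$
Lemma A.2(ii) gives $\nu\le4\bar e+\mathbb E\min\{\tau,\mu_*\}$. By (12), (13) and Jensen's inequality,
$$\nu\le U_l:=4\big(\sqrt{\widehat{er}}+12\sqrt\eta\big)^2+2e\Phi_l+\gamma_l^{1-1/K}(e\Phi_l)^{1/K}.$$

**Combining the bounds.** Let $U$ be the minimum of $U_0$, $U_\star$ and all $U_l$. Then $U\ge\nu$. If $nL\nu\ge1$, the claim follows from (11).

Otherwise put $l=\lfloor L/(128C_1K)\rfloor\le s/64$. If $l=0$, then $L\lesssim1$ and (8) applies. If $l\ge1$, then
$$lB_l^2\le e^{L/2}\le e^L-e\le n\nu/\eta.$$
So $\Phi_l\lesssim\nu$ and $\gamma_l\lesssim1/(nL)$. Since $\nu\le\sqrt{\nu/(nL)}$ in this case,
$$U_l\lesssim\nu+\eta+\frac{(nL\nu)^{1/K}}{nL}\le\mathcal R(\nu).$$
This proves the two-sided bound.

The statistic $U$ takes finitely many values, so it has a minimizer $\widehat H$. By continuity of $\mathcal R$, we have $er(\widehat H)-er^*\lesssim\mathcal R(er^*)$. Finally, for $z\ge1$,
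$$L(z\nu)\le(1+\ln z)L(\nu)\le Kz^{1/K}L(\nu).$$
This gives $\mathcal R(\nu')\le K\mathcal R(\nu)$ whenever $\nu'\le\nu$, and the last claim follows. ∎

### A.4 Proof of Theorem 3.3

#### A.4.1 Reduction to two priors

For $z\in[0,1]^K$, let $z_*=\min_kz_k$. Let $P_z$ be the law on $\{0,1,\dots,K\}$ with mass $z_k/K$ at each $k\ge1$. For a signed measure $\omega$ on $[0,1]^K$, put $\mathsf B\omega=\int P_z^{\otimes n}\,d\omega(z)$.

We use $\mathsf h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. It is jointly convex, subadditive over products, and satisfies $\mathrm{TV}^2\le\mathsf h^2\le\|p-q\|_1$.

Take $D$ disjoint blocks, each consisting of a grid $[K]^2$ and an extra point $o$. For $\sigma\in\{\mathrm{row},\mathrm{col}\}^D$ and $k\in[K]$, let $h_{\sigma,k}$ be, on block $b$, the indicator of row $k$ or of column $k$ according to $\sigma_b$. These functions form $\mathcal H$.

**Lemma A.4.** *Let $\pi_0,\pi_1$ be probability measures on $[0,1]^K$ with*
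$$\int z_*\,d\pi_0\le\nu,\qquad\mathsf h^2(\mathsf B\pi_0,\mathsf B\pi_1)\le\eta=D/m,\qquad\Delta:=\int z_*\,d(\pi_1-\pi_0)\ge0.$$
*Then the conclusion of Theorem 3.3 holds with lower bound $\Delta/(16K^5)$.*

*Proof.* By Carathéodory's theorem, we may take each $\pi_i$ finitely supported while preserving $\mathsf B\pi_i$ and $\int z_*d\pi_i$. Each block carries three kinds of domains, all labeled by members of $\mathcal H$.

- The *cell domain* $(i,j)$ is uniform on a set consisting of $(i,j)$, labeled 1, and all $(i',j')$ with $i'\ne i$ and $j'\ne j$, labeled 0.
- The *column probe* $z$ is the image of $P_z$ under $0\mapsto o$, $k\mapsto(k,1)$, with all labels 0.
- The *row probe* $z$ is defined in the same way with $k\mapsto(1,k)$.

Let $w=1/(2K^4)$. The distribution $Q_\sigma$ picks a block $b$ uniformly. It then picks a uniform cell domain with probability $1-2w$, and each kind of probe with probability $w$. If $\sigma_b=\mathrm{row}$, column probes use $z\sim\pi_0$ and row probes use $z\sim\pi_1$. If $\sigma_b=\mathrm{col}$, the priors are exchanged.

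The model set $H_\sigma=(h_{\sigma,k})_k$ fits every cell domain and every probe drawn from $\pi_1$. Thus
$$er^*\le er(H_\sigma)=\frac wK\int z_*\,d\pi_0\le\nu.$$

Consider arbitrary classifiers $g_1,\dots,g_K$ on one block. If some cell domain is fitted by none of them, their error on the block is at least $(1-2w)K^{-4}\ge w$.

Otherwise, color each cell by an index $k$ such that $g_k$ fits its domain. Two cells in different rows and different columns have conflicting domains. Each color class therefore lies in one row or one column. Since $K$ classes partition $K^2$ cells, they are the $K$ rows or the $K$ columns. In the first case, every $g_k$ equals 1 on a whole row, and so has error at least $z_*/K$ on the column probe $z$. The second case is symmetric.

Let $\hat\sigma_b$ record the orientation of this coloring for the learner's output, with an arbitrary value if there is no coloring. In all cases,
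$$er(\widehat H)-er(H_\sigma)\ge\frac{w\Delta}K\cdot\frac{|\{b:\hat\sigma_b\ne\sigma_b\}|}D.$$

We finish with Assouad's argument. Flipping $\sigma_b$ changes the law of one batch by at most $2w\eta/D=2w/m$ in $\mathsf h^2$. It therefore changes the law of the sample by at most $\sqrt{2w}\le1/2$ in total variation. For uniform $\sigma$, each $\hat\sigma_b$ is wrong with probability at least $1/4$. So for some $\sigma$, the fraction of wrong blocks has mean at least $1/4$. That fraction is then at least $1/8$ with probability at least $1/7$. ∎

To apply the lemma, it suffices to find a signed measure $\omega$ of total mass zero with
$$\|\omega\|_1\le2,\qquad\int z_*\,d\omega_-\le\nu,\qquad\|\mathsf B\omega\|_1\le\eta. \tag{14}$$
Indeed, adding the same atom at the origin to $\omega_-$ and $\omega_+$ gives $\pi_0$ and $\pi_1$, with $\Delta=\int z_*\,d\omega$.

#### A.4.2 Moment matching

Let $\lambda_1,\dots,\lambda_J$ be the Lagrange basis for the nodes $1^2,\dots,J^2$. For $u\in[0,1]$,
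$$|\lambda_r(u)|\le\prod_{i\ne r}\frac{i^2}{|i^2-r^2|}=\frac{2(J!)^2}{(J-r)!(J+r)!}\le2. \tag{15}$$

**Lemma A.5.** *There are probability measures $\Pi_0,\Pi_1$ on $[0,1]^K$ that agree on polynomials of total degree less than $K$, with $z_*=0$ under $\Pi_0$ and $z_*\ge1/(8K^2)$ under $\Pi_1$.*

*Proof.* Take $J=K$ and $c_r=\lambda_r(1/8)/(8r^2)$, so that $\sum|c_r|\le1/2$. For $\deg f\le K$, interpolating $(f(t)-f(0))/t$ gives
$$f(1/8)+\sum_rc_r^-f(r^2)=\Big(1-\sum_rc_r\Big)f(0)+\sum_rc_r^+f(r^2).$$
Normalize both sides and divide the nodes by $K^2$. This gives probability measures $\rho_1$ and $\rho_0$ on $[0,1]$ with equal moments up to order $K$. The first is supported on $[1/(8K^2),1]$. The second is $(1-\beta)\delta_0+\beta\rho'$ for a probability measure $\rho'$ and some $\beta\le1/2$. Set
$$\Pi_1=\rho_1^{\otimes K},\qquad\Pi_0=\rho_0^{\otimes K}-(\rho_0-\delta_0)^{\otimes K}.$$
In $\Pi_0$, a product with $i$ factors $\rho'$ and $K-i$ factors $\delta_0$ has coefficient $\beta^i\big((1-\beta)^{K-i}-(-\beta)^{K-i}\big)$. This is nonnegative, and it is zero for $i=K$. A monomial of degree less than $K$ omits some variable, so $(\rho_0-\delta_0)^{\otimes K}$ annihilates it. In particular, $\Pi_0$ has mass one. ∎

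If $n<K$, then $\mathsf B\Pi_0=\mathsf B\Pi_1$, and Lemma A.4 proves that case of the theorem. From now on, let $n\ge K$.

For $t\in[0,1]$, let $\Omega_t$ be the image of $\Pi_1-\Pi_0$ under $z\mapsto tz$. Then $t/(8K^2)\le\int z_*\,d\Omega_t\le t$. Expanding the $n$-th tensor power of $P_{tz}=\delta_0+t(P_z-\delta_0)$ gives
$$\mathsf B\Omega_t=\sum_{l=K}^nA_lt^l,\qquad\|A_l\|_1\le2(2n)^l/l!. \tag{16}$$

#### A.4.3 Bounding the terms of the rate

It remains to achieve each term of (3) as $\Delta$, up to $K^C$. The largest term then gives the theorem.

**The terms $\sqrt{\nu\eta}+\eta$.** Take $\pi_i=(1-q_i)\delta_{\mathbf 0}+q_i\delta_{\mathbf 1}$, with $\sqrt{q_0}=\sqrt\nu/4$ and $\sqrt{q_1}=(\sqrt\nu+\sqrt\eta)/4\le1/2$. By data processing,
$$\mathsf h^2(\mathsf B\pi_0,\mathsf B\pi_1)\le\mathsf h^2(\pi_0,\pi_1)\le2(\sqrt{q_1}-\sqrt{q_0})^2\le\eta.$$
Here $\Delta=(2\sqrt{\nu\eta}+\eta)/16$.

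**The term $\eta^{1/K}/n$.** Take $\omega=\Omega_t$ with $t=\eta^{1/K}/(8n)$. By (16), $\|\mathsf B\omega\|_1\le2\sum_{l\ge K}(2nt)^l\le\eta$. So (14) holds, and $\Delta\ge t/(8K^2)$.

**The last two terms when $nL\nu\le1$.** The larger of them is $(nL\nu)^{1/K}/(nL)$. Put
$$J=\lceil L\rceil\le n,\qquad\gamma=\frac1{100nJ},\qquad u=\frac{(nL\nu)^{1/K}}{64K^2},\qquad c_r=\lambda_r(u)\Big(\frac u{r^2}\Big)^K,$$
$$\omega=\frac12\Big(\Omega_{u\gamma}-\sum_{r=1}^Jc_r\,\Omega_{r^2\gamma}\Big).$$
By (15) and $K\ge2$, we have $\sum_r|c_r|r^2\le4u^K$. Hence $\|\omega\|_1\le2$, and
$$\int z_*\,d\omega_-\le2u^K\gamma\le\nu,\qquad\Delta\ge\frac{u\gamma}{16K^2}-2u^K\gamma\ge\frac{u\gamma}{32K^2}\gtrsim\frac{(nL\nu)^{1/K}}{nL}.$$

To check the last condition in (14), use (16) to write
$$\mathsf B\omega=\frac{(u\gamma)^K}2\sum_{i=0}^{n-K}A_{K+i}\,\gamma^i\Big(u^i-\sum_r\lambda_r(u)r^{2i}\Big).$$
The bracket vanishes for $i<J$, and has absolute value at most $3J\cdot J^{2i}$ otherwise. If $L=n$, then $\mathsf B\omega=0$.

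If $L<n$, then $e^L\ge n\nu/\eta$. We have $\|A_{K+i}\|_1\le4n^K(2n)^i/i!$, and $i!\ge(J/e)^i$ for $i\ge J$. Therefore
$$\|\mathsf B\omega\|_1\le6J(nu\gamma)^K\sum_{i\ge J}\Big(\frac e{50}\Big)^i\le6J\,\frac{nL\nu}{(100J)^2}\,e^{-J}\le n\nu e^{-L}\le\eta.$$

**The last two terms when $nL\nu>1$.** The larger of them is $\sqrt{\nu/(nL)}$. If $n\eta\ge1$, it is at most $\sqrt{\nu\eta}$, so assume $n\eta<1$. Put
$$T=\lceil72\sqrt{nL}\rceil,\qquad z(\alpha)=\big(\sin^2(\alpha/2),\,\nu/2,\dots,\nu/2\big).$$
Define $\alpha_0\in(0,\pi/2]$ by $\sin^2(\alpha_0/2)=\nu/2$. Then $\sin\alpha_0\ge\sqrt\nu$, so $T\sin\alpha_0\ge72$.

Let $F_T(\varphi)=\sin^2(T\varphi/2)/(T\sin^2(\varphi/2))$ be the Fejér kernel, and let $c_l=1-|l-2T|/T$ for $T<l<3T$. Then $\sum_lc_l=T$. Let $\omega$ be the image under $z(\cdot)$ of the signed density
$$\frac1{2\pi}\sum_lc_l\cos l(\alpha-\alpha_0)=\frac1{2\pi}F_T(\alpha-\alpha_0)\cos\big(2T(\alpha-\alpha_0)\big)$$
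on $[-\pi,\pi]$. It has total mass zero and $\|\omega\|_1\le1$, and $z_*\le\nu$ on its support.

Since $z_*(\alpha)=\frac\nu2-\frac12(\cos\alpha-\cos\alpha_0)_+$, two integrations by parts give
$$\Delta=\frac1{2\pi}\sum_l\frac{c_l\cos l\alpha_0}{l^2}\Big(\sin\alpha_0\cos l\alpha_0-\int_0^{\alpha_0}\cos\alpha\cos l\alpha\,d\alpha\Big).$$
By the second mean value theorem, the integral has absolute value at most $1/l$. Also
$$\sum_lc_l\cos^2l\alpha_0\ge\frac T2-\frac{F_T(2\alpha_0)}2\ge\frac T2-\frac1{2T\sin^2\alpha_0}\ge\frac T4.$$
Therefore
$$\Delta\ge\frac1{2\pi}\Big(\frac{\sin\alpha_0}{36T}-\frac1{T^2}\Big)\ge\frac{\sqrt\nu}{144\pi T}\gtrsim\sqrt{\frac\nu{nL}}.$$

It remains to bound $\|\mathsf B\omega\|_1$. We have $P_{z(\alpha)}=\sin^2(\alpha/2)P_{z(\pi)}+\cos^2(\alpha/2)P_{z(0)}$. So $\alpha\mapsto P_{z(\alpha)}^{\otimes n}$ is a vector-valued trigonometric polynomial of degree at most $n$. If $T\ge n$, then $\mathsf B\omega=0$.

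Suppose $T<n$. On the line $\operatorname{Im}\alpha=y$, the $\ell_1$ norm of this polynomial is at most $(\cosh y)^n\le e^{ny^2/2}$. Shifting the contour to $|y|=l/n$ bounds its Fourier coefficients of order $\pm l$ by $e^{-l^2/(2n)}$ in $\ell_1$ norm. Since $T<n$ forces $L<n$, we have $e^L\ge n\nu/\eta\ge1/(L\eta)$, and so $e^{-2L}\le\eta$. Using $T<n<1/\eta$,
$$\|\mathsf B\omega\|_1\le Te^{-T^2/(2n)}\le\eta^{-1}e^{-4L}\le\eta.$$
Thus (14) holds, and the proof is complete. ∎

### A.5 Proof of Proposition 3.4

Use the construction of A.4.1 with one block. Add a point $o'$ at which the row models output 0 and the column models output 1. Let $\epsilon=(n\nu/4)^{1/K}/n\le1/K$. The distribution $Q$ picks:

- the column probe $z=(K\epsilon,\dots,K\epsilon)$, with probability $w$;
- the domain concentrated on $o'$ with label 0, with probability $w\nu/3$;
- a uniform cell domain otherwise.

The set of column models has $er=\mathbb E\,\widehat{er}=w\nu/3$.

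For the set of row models, the mistake counts $S_k$ on the probe are multinomial. Hence $\mathbb EM\le\mathbb E\prod_kS_k\le(n\epsilon)^K$ there, and this set has $\mathbb E\,\widehat{er}\le w\nu/4$. By the strong law of large numbers, the set of column models eventually fails to minimize $\widehat{er}$.

By the coloring argument of Lemma A.4, every other model set from $\mathcal H$ either fails a cell domain or consists of the row models. In both cases its error is at least $w\epsilon$. Since $\epsilon\ge(n\nu)^{1/K}/(2n)$ and $\nu\le(n\nu)^{1/K}/n$, its excess error is at least
$$w\Big(\epsilon-\frac\nu3\Big)\ge\frac{(n\nu)^{1/K}}{12K^4n}.\qquad∎$$
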